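\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newenvironment{proofs}[1][Proof]{\par\noindent{\bf #1.}\hspace*{1em}}{\hfill$\Box$\par\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Install}{\mbox{\sc Install}}
\newcommand{\Unseat}{\mbox{\sc Unseat}}

\title{Hard to Install, Easy to Unseat: The Trade-Off Between Constructive and Destructive Voter Control in Random Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
An election's chair may delete voters to make a candidate win (constructive control) or to stop a candidate from winning (destructive control). We prove that in random elections, protection against one of these attacks limits protection against the other, under every voting system. Let the ballots be independent and identically distributed, and let the system and the distribution be neutral. Suppose that with probability $\beta$ a given candidate cannot be made the unique winner by deleting at most $k+r$ of $n+k$ voters. Then an $n$-voter election has a unique winner who survives every deletion of at most $r$ voters with probability at most $(1+\beta k/n)^{-r}$. So for $k\le n$, having both protections with constant probability requires $kr=O(n)$, whatever the ballot format and the number of candidates. A form of the inequality holds without neutrality. Its exponent is best possible: for $\sqrt{n\log n}\ll k\ll n$, it is approached by $t$-approval with polynomially many candidates under impartial culture.

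Computational hardness cannot overcome this limit. In the neutral setting, for each fixed $\eps>0$, if $r\le k\le n$ and $kr/n$ exceeds a constant, then one of the two attacks succeeds with probability $1-\eps$ in polynomial time, given a winner oracle and a ballot sampler. The same is true for adding voters from a random pool of polynomial size.
\end{abstract}

\section{Introduction}

Whoever organizes an election often has some say over who takes part in it. Bartholdi, Tovey, and Trick~\cite{BTT} asked how hard it is for such a chair to make a favored candidate win. Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR} introduced the destructive version, in which the chair only wants to keep one candidate from winning. They classified plurality, Condorcet, and approval voting under both goals. None of the three turned out to be best, and they advised choosing a system according to the attacks one most wants to prevent.

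Is that advice forced on us, or is there a system that is well protected against both goals? In the worst-case sense such systems exist. Maximin resists constructive and destructive control by adding and by deleting voters~\cite{FHH}, and hybrid systems resist still more~\cite{HHRhybrid}. But NP-hardness says little about typical elections (see~\cite{RS}). For those, a natural measure of protection is how many voters the chair must delete or add, with or without a limit on the chair's running time.

We show that under this measure the choice is forced. Informally, if ballots are drawn independently from one distribution, then
\[
\left(\begin{array}{c}\text{deletions needed to}\\ \text{install a candidate}\end{array}\right)
\times
\left(\begin{array}{c}\text{deletions needed to}\\ \text{unseat that candidate}\end{array}\right)
\ \lesssim\ \text{number of voters}.
\]
The precise statement, Theorem~\ref{thm:main}, holds for every voting system, every ballot distribution, and every candidate. It has no hidden constants, and the number of candidates does not appear in it.

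Approval voting shows why one might expect this. Suppose each of $n$ voters approves a small random fraction $\theta$ of $m$ candidates. The winner's lead is of order $\sqrt{n\theta/(2\ln m)}$, and each well-chosen deletion removes one point of it. An ordinary candidate trails a large field of front-runners by about $\sqrt{2n\theta\ln m}$, and a deletion lowers their average score by only about $\theta$. So installing that candidate takes about $\sqrt{2n\ln m/\theta}$ deletions. The product of the two costs is $n$, regardless of $\theta$. We prove that no system improves on this product. We also make the calculation rigorous for a sufficiently large polynomial number of candidates.

One might hope that complexity would supply the missing protection, so that both attacks exist but neither can be found. Our second main result rules this out. We give two polynomial-time algorithms, one for each goal, that treat the voting system as a black box and can sample ballots. When the product of their budgets exceeds a constant times $n$, with the constructive budget the larger, at least one of them almost always succeeds. Table~\ref{tab:results} summarizes our results.

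\begin{table}[t]
\centering\small
\begin{tabular}{||l||l|l||}
\hline\hline
Protection against both goals & Deleting voters & Adding voters (random pool)\\ \hline\hline
Unbounded chair & needs $kr=O(n)$ (Cor.~\ref{cor:neutral}) & needs $kr=O(n)$ (Thm.~\ref{thm:add})\\ \hline
Polynomial-time chair & needs $kr=O(n)$ (Cor.~\ref{cor:alg}) & needs $kr=O(n)$ (Thm.~\ref{thm:add})\\ \hline
Attained with $kr=\Theta(n)$ by & $t$-approval (Thm.~\ref{thm:sharp}) & $t$-approval (Thm.~\ref{thm:add})\\ \hline\hline
\end{tabular}
\caption{Results for the neutral setting. The constructive budget is $k+r$ and the destructive budget is $r$, where $r\le k\le n$. Protection means that the attack fails with constant probability. The last row is for impartial culture, polynomially many candidates, and $\sqrt{n\log n}\ll k\ll n$.}
\label{tab:results}
\end{table}

The closest earlier work on elections is by Xia~\cite{Xia12,Xia23}. For integer generalized scoring rules with a fixed number of candidates, he shows that the cost of voter control in a large random election is $0$, $\Theta(\sqrt n)$, $\Theta(n)$, or infinite. He also bounds the probability of success as a function of the budget. In that regime the familiar systems have both costs of order $\sqrt n$ under impartial culture, and their differences are hidden in constants that depend on the system and on $m$. The trade-off becomes visible when there are many candidates, which is the setting that motivates~\cite{HHR}. Quantitative Gibbard--Satterthwaite theorems~\cite{FKN,MR} do cover general systems. They concern misreporting by a voter, and they guarantee an inverse-polynomial probability of success.

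Our methods draw on attacks against random processes. Bar-Joseph and Ben-Or~\cite{BB} show that an unbounded adversary who hides $O(m\sqrt{n\log n})$ inputs can force some outcome of a one-round game with $m$ outcomes. Etesami, Mahloujifar, and Mahmoody~\cite{EMM} efficiently force an event of probability $w$ by \emph{rewriting} $O(\sqrt{n\log(1/w)})$ inputs, which in voting is bribery. Attacks that discard and resample inputs are studied in~\cite{MDM}. From this literature we take the use of conditional success probabilities, estimated by sampling. Coupling two lists one entry at a time goes back to Marton~\cite{Mar}, and Beigi et al.~\cite{BEMN} run such couplings efficiently in both directions. Our amplification step is in the spirit of the recursive attack of Berman, Haitner, and Tentes~\cite{BHT}. Those works bound the cost of a single attack. To our knowledge, the inequality linking the costs of the two attacks is new, as are its sharpness and its algorithmic form.

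\section{Preliminaries}

Fix a set of $m$ candidates and a finite set $\Omega$ of ballots. Ballots may be rankings, approval vectors, or anything else. A \emph{voting system} assigns to each finite multiset of ballots a possibly empty set of winners. We write multisets as lists. As in~\cite{BTT,HHR}, the goals of control refer to being the \emph{unique} winner. Throughout, $p$ is a candidate and $W$ is the set of lists in which $p$ is the unique winner.

Let $\mu$ be a distribution on $\Omega$. A \emph{random voter} casts a ballot drawn from $\mu$, independently of everything else, and $V_n$ is a list of $n$ random voters. We also write $\mu(u)$ for the product probability of a list $u$, and $\mu(A)$ for the probability of a set $A$ of lists of equal length. Put
\[
w_n=\Pr[V_n\in W].
\]

The setting is \emph{neutral} if renaming the candidates on the ballots preserves $\mu$ and renames the winners accordingly. In that case $w_n\le 1/m$ for every $n$. The standard example is \emph{impartial culture}, the uniform distribution on rankings, with a system that ignores the candidates' names. In \emph{$t$-approval}, each voter gives one point to each of his or her top $t$ candidates, and those with the most points win. Under impartial culture this is approval voting in which each voter approves a uniformly random set of $t$ candidates.

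Our algorithms are randomized. They have an oracle for membership in $W$ and a sampler for $\mu$, and they handle a ballot in one step. If ballots have polynomial length and both subroutines run in polynomial time, the bounds below are polynomial in the usual sense.

\section{Results}

\subsubsection*{Control by Deleting Voters}

\begin{description}
\item[Given:] A list $V$ of voters, the candidate $p$, and a budget $b$.
\item[Goal (constructive):] Delete at most $b$ voters so that $p$ is the unique winner.
\item[Goal (destructive):] Delete at most $b$ voters so that $p$ is not the unique winner.
\end{description}

\begin{definition}
Candidate $p$ is \emph{$b$-blocked} in $V$ if the constructive goal cannot be met. Candidate $p$ is \emph{$b$-secure} in $V$ if the destructive goal cannot be met.
\end{definition}

These are versions of immunity for one election and one budget. Note that a $b$-secure candidate is in particular the unique winner.

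\begin{theorem}\label{thm:main}
Take any voting system, any $\mu$, any candidate $p$, and integers $n\ge r\ge1$ and $k\ge1$. Let $\beta$ be the probability that $p$ is $(k+r)$-blocked in $V_{n+k}$. Then
\[
\Pr[\,p\text{ is $r$-secure in }V_n\,]\ \le\ w_{n-r}\left(1+\frac{\beta k}{n}\right)^{-r}.
\]
\end{theorem}

In the neutral setting, $\beta$ is the same for all candidates. Summing over them, and using $1+x\ge2^x$ on $[0,1]$, gives the following.

\begin{corollary}\label{cor:neutral}
In the neutral setting, let $\alpha$ be the probability that some candidate is $r$-secure in $V_n$. Then $\alpha\le(1+\beta k/n)^{-r}$. In particular, if $k\le n$ and $\alpha,\beta\ge1/2$, then $kr\le2n$.
\end{corollary}

For example, a system that withstands $n^{0.9}$ constructive deletions can withstand only $O(n^{0.1})$ destructive ones. When $\beta\to1$ and $k=o(n)$, the bound reads $\alpha\le\exp(-(1-o(1))kr/n)$. The constant $1$ in this exponent cannot be improved.

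\begin{theorem}\label{thm:sharp}
For every $\eta>0$ there is an integer $d$ such that the following holds under impartial culture with $m=n^d$ candidates. Let $k=k(n)$ satisfy $k/\sqrt{n\ln n}\to\infty$ and $k/n\to0$. Then there is $t=t(n)$ such that, for every positive integer $r=r(n)=O(n/k)$, $t$-approval has
\[
\beta=1-o(1)\qquad\text{and}\qquad \alpha\ge\exp\bigl(-(1+\eta)kr/n\bigr)-o(1).
\]
\end{theorem}

So throughout this range the approval family comes arbitrarily close to the best possible protection. The large value of $m$ serves only to get the exact constant. Lemma~\ref{lem:approval} gives tightness up to a constant factor with far fewer candidates.

We next turn to chairs who must find their actions efficiently.

\begin{theorem}\label{thm:alg}
For every $\eps\in(0,1)$ there are a constant $K$ and algorithms \Install\ and \Unseat\ with the following property. Take any voting system, any $\mu$, any candidate $p$, and integers $1\le r\le k\le n$ with $kr\ge Kn$. Let $\omega\in(0,1]$ be an upper bound on $w_{n-r}$, $w_n$, and $w_{n+r}$. Given $n,k,r,\omega$, both algorithms run in time polynomial in $n$ and $1/\omega$, with degree depending only on $\eps$. At least one of the following holds.
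\begin{enumerate}
\item[\rm(C)] On input $V_{n+k}$, with probability at least $1-\eps$, \Install\ finds an action that meets the constructive goal with budget $k+r$.
\item[\rm(D)] On input $V_n$, the probability that $p$ is the unique winner and \Unseat\ does not find an action meeting the destructive goal with budget $r$ is at most $\eps\omega$.
\end{enumerate}
\end{theorem}

In the neutral setting we take $\omega=1/m$ and handle any target by renaming it $p$. Summing (D) over the candidates gives the following.

\begin{corollary}\label{cor:alg}
In the neutral setting, fix $\eps$, and let $1\le r\le k\le n$ and $kr\ge Kn$. A chair with a winner oracle and a ballot sampler can do at least one of the following, in time polynomial in $n$ and $m$ and with failure probability at most $\eps$:
\begin{enumerate}
\item make any specified candidate the unique winner by deleting at most $k+r$ voters from $V_{n+k}$;
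\item unseat the unique winner of $V_n$, if there is one, by deleting at most $r$ voters.
\end{enumerate}
\end{corollary}

Thus NP-hardness, and even cryptographic hardness, can improve the trade-off by at most a constant factor.

\subsubsection*{Control by Adding Voters}

\begin{description}
\item[Given:] A list $V$ of registered voters, a pool of further voters, the candidate $p$, and a budget $b$.
\item[Goal (constructive):] Add at most $b$ pool voters so that $p$ is the unique winner.
\item[Goal (destructive):] Add at most $b$ pool voters so that $p$ is not the unique winner.
\end{description}

The terms blocked and secure, and hence $\alpha$ and $\beta$, are defined as before.

\begin{theorem}\label{thm:add}
Replace deleting by adding, and $V_{n+k}$ by $V_{n-k}$.
\begin{enumerate}
\item Theorem~\ref{thm:alg} and Corollary~\ref{cor:alg} hold when the pool consists of $\lceil Kn/\omega\rceil$ random voters.
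\item Theorem~\ref{thm:sharp} holds when the pool consists of $n^{O(1)}$ random voters.
\end{enumerate}
\end{theorem}

\subsubsection*{Voters Who Differ from One Another}

A trade-off remains if the voters are independent but have different distributions. Here we also allow the system to depend on who cast which ballot, as district systems do. In exchange we need a stronger notion of security.

Let $V$ be such an electorate of $n$ voters. Let $V^\delta$ arise from $V$ by letting each voter abstain independently with probability $\delta$. Call $p$ \emph{$r$-firm} in $V^\delta$ if $p$ is the unique winner after every change to the actions (ballot or abstention) of at most $r$ voters.

\begin{theorem}\label{thm:hetero}
Let $\delta\in(0,1)$, let $k,r$ be positive integers, and let $\beta$ be the probability that $p$ is $(k+r)$-blocked in $V$ with respect to deleting voters. Then
\[
\Pr[\,p\text{ is $r$-firm in $V^\delta$ and at most $k$ voters abstain}\,]
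\le\Pr[\,p\text{ uniquely wins }V^\delta\,]\,(1+\beta\delta)^{-r}.
\]
\end{theorem}

For $\delta=k/(2n)$, more than $k$ voters abstain with probability at most $e^{-k/6}$. So the bound is again governed by $kr/n$.

\section{Proofs}

We first prove the two inequalities, then give the algorithms, and finally analyze $t$-approval.

The following notation is used throughout. Let $A\subseteq\Omega^\ell$ have probability $a>0$. For a list $u$ of length at most $\ell$, let $g(u)$ be the probability that $u$, completed to length $\ell$ by random voters, lies in $A$. If $|u|<\ell$ and $g(u)>0$, put
\[
R_u(v)=\frac{g(uv)}{g(u)},\qquad q_u(v)=\mu(v)R_u(v)\qquad(v\in\Omega).
\]
Then $q_u$ is a probability distribution. Suppose we build a list by always drawing the next ballot from $q_u$, where $u$ is the list so far. The ratios telescope, so
\begin{equation}\label{eq:prefix}
\Pr[\text{the prefix $u$ is reached}]=\mu(u)g(u)/a .
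\end{equation}
The finished list is distributed as $V_\ell$ conditioned on $A$, and the product of the ratios $R_u(v)$ along it is $1/a$.

\subsection{Proving the Trade-Off}

The idea is that a set of elections can be reached by few deletions if removing one voter from its members does not enlarge it much.

\begin{lemma}\label{lem:shadow}
Let $A\subseteq\Omega^\ell$ have positive probability. Let $A'\subseteq\Omega^{\ell-1}$ contain every list obtained by deleting one entry from a member of $A$. There is a procedure that reads random voters one at a time, keeps or rejects each, and stops when the kept voters form a member of $A$. Its expected number of rejections is at most
\[
\ell\left(\frac{\mu(A')}{\mu(A)}-1\right).
\]
\end{lemma}

\begin{proofs}
For $|u|<\ell$, let $h(u)$ be the probability that $u$, completed at random to length $\ell-1$, lies in $A'$. If $uvy\in A$, then $uy\in A'$. Hence $g(uv)\le h(u)$ for every ballot $v$.

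When the kept list is $u$ and the next ballot is $v$, keep it with probability $g(uv)/h(u)$. Averaged over $v$, this is $g(u)/h(u)$. So the next kept ballot has distribution $q_u$, and finding it takes $h(u)/g(u)$ reads in expectation. By~(\ref{eq:prefix}), the expected total number of reads is
\[
\sum_{i=0}^{\ell-1}\ \sum_{|u|=i,\ g(u)>0}\frac{\mu(u)g(u)}{\mu(A)}\cdot\frac{h(u)}{g(u)}
\ \le\ \frac1{\mu(A)}\sum_{i=0}^{\ell-1}\sum_{|u|=i}\mu(u)h(u)
\ =\ \ell\,\frac{\mu(A')}{\mu(A)} .
\]
Exactly $\ell$ of the voters read are kept.
\end{proofs}

\begin{proofs}[Proof of Theorem~\ref{thm:main}]
For $0\le j\le r$, let $A_j$ be the set of lists of length $n-r+j$ in which $p$ is $j$-secure, and let $a_j=\mu(A_j)$. Then $a_0=w_{n-r}$, and $a_r$ is the probability we want to bound. Deleting any entry from a member of $A_j$ gives a member of $A_{j-1}$. We may assume $a_r>0$, and then every $a_j$ is positive.

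Fix $j\ge1$ and put $\ell=n-r+j\le n$. Apply Lemma~\ref{lem:shadow} to $A_j$ and $A_{j-1}$, with a stream of random voters that begins with $V_{n+k}$. If there are at most $k$ rejections, then $V_{n+k}$ has a sublist in $A_j\subseteq W$. This sublist omits $n+k-\ell\le k+r$ voters, so $p$ is not $(k+r)$-blocked. By Markov's inequality,
\[
\beta\le\frac nk\left(\frac{a_{j-1}}{a_j}-1\right),
\qquad\text{that is,}\qquad
a_j\le\frac{a_{j-1}}{1+\beta k/n}.
\]
Applying this for $j=1,\dots,r$ proves the theorem.
\end{proofs}

\begin{proofs}[Proof of Theorem~\ref{thm:hetero}]
Regard $V^\delta$ as a list of $n$ independent actions, with law $P$. Let $A_j$ be the set of such lists in which $p$ is $j$-firm and at most $k+r-j$ voters abstain. Put $a_j=P(A_j)$, and let $g_j(u)$ be the probability that a random completion of the prefix $u$ lies in $A_j$. Changing at most one action in a member of $A_j$ gives a member of $A_{j-1}$. So $A_j\subseteq A_{j-1}$, and $g_j(uv)\le g_{j-1}(u)$ for every action $v$.

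Fix $j\ge1$ with $a_j>0$. The chair goes through $V$ in order and records a deleted voter as an abstention. At prefix $u$, the chair gives up if $g_{j-1}(u)>(1+\delta)g_j(u)$. Otherwise the next voter, whose ballot is $v$, is kept with probability
\[
(1-\delta)\,g_j(uv)/g_j(u)\le(1-\delta)(1+\delta)\le1 .
\]
The recorded action then has exactly its conditional law under $P$, given $u$ and $A_j$. A chair who never gives up ends in $A_j$, and so has made $p$ the unique winner with at most $k+r$ deletions.

None of the prefixes at which the chair gives up extends another. Summing over them,
\[
\beta\le\sum_u\frac{P(u)g_j(u)}{a_j}
\le\sum_u\frac{P(u)\bigl(g_{j-1}(u)-g_j(u)\bigr)}{\delta a_j}
\le\frac{a_{j-1}-a_j}{\delta a_j}.
\]
So $a_j\le a_{j-1}/(1+\beta\delta)$, which is also true if $a_j=0$. Finally, $a_r$ is the left side of the claimed inequality, and $a_0\le\Pr[p\text{ uniquely wins }V^\delta]$.
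\end{proofs}

\subsection{Proving Vulnerability}

The proof of Theorem~\ref{thm:main} does not give an efficient attack, because security can be coNP-hard to recognize. Instead we construct a single random election $z$ that both chairs can try to produce. The constructive chair starts from an ordinary election and wants $z\in W$. The destructive chair starts from a victory of $p$ and wants $z\notin W$.

We treat deleting and adding together. Let $1\le r\le k\le n$, and put
\[
\delta=\frac{k}{2n},\qquad
\lambda=\begin{cases}1+\delta&\text{for deleting voters,}\\ 1-\delta&\text{for adding voters.}\end{cases}
\]
Thus $1/2\le\lambda\le3/2$. Fix $A\subseteq W\cap\Omega^n$ with $a=\mu(A)>0$, and define $g$, $R_u$, and $q_u$ from it. Put
\[
\phi_u(v)=\min\{1,\lambda/R_u(v)\},\qquad \psi_u(v)=\min\{1,R_u(v)/\lambda\},
\]
where $\phi_u(v)=1$ if $R_u(v)=0$. We drop the subscript $u$ when it is clear. For now we assume that these quantities are known exactly.

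\subsubsection{One Process, Run in Two Directions}

\begin{construction}\label{con:process}\rm
The \emph{forward process} reads a stream $x$ of random voters and builds a list $y$. Let $u$ be the part of $y$ built so far. A round is as follows.
\begin{itemize}
\item With probability $\lambda/(1+\lambda)$, read the next ballot $v$ of $x$. With probability $\psi_u(v)$, append it to $y$ and call it \emph{shared}. Otherwise call it \emph{$x$-only}.
\item With the remaining probability $1/(1+\lambda)$, draw $v$ from $q_u$. With probability $1-\phi_u(v)$, append it to $y$ and call it \emph{$y$-only}. Otherwise do nothing.
\end{itemize}
The \emph{backward process} is given $y$, distributed as $V_n$ conditioned on $A$. Let $u$ be the part of $y$ read so far. A round is as follows.
\begin{itemize}
\item With probability $1/(1+\lambda)$, read the next ballot $v$ of $y$. Call it shared with probability $\phi_u(v)$, and $y$-only otherwise.
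\item With the remaining probability, take a new random voter $v$. Call it $x$-only with probability $1-\psi_u(v)$. Otherwise do nothing.
\end{itemize}
For deleting voters, the \emph{exceptions} are the $y$-only ballots. For adding voters, they are the $x$-only ballots. Each process stops when $|u|=n$ or at the $r$th exception. If the forward process stops early, the rest of $y$ is drawn from the distributions $q_u$. Let $z$ be $y$ with the exceptions removed (for deleting) or with the exceptions added (for adding).
\end{construction}

In either process, the probabilities that a round produces a shared, an $x$-only, or a $y$-only ballot $v$ are, respectively,
\begin{equation}\label{eq:rates}
\frac{\min\{q(v),\lambda\mu(v)\}}{1+\lambda},\qquad
\frac{(\lambda\mu(v)-q(v))_+}{1+\lambda},\qquad
\frac{(q(v)-\lambda\mu(v))_+}{1+\lambda},
\end{equation}
where $c_+=\max\{c,0\}$. The first and third add up to $q(v)/(1+\lambda)$. So the two processes give the same joint distribution of $y$, the labeled ballots, and $z$.

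Algorithm $\Unseat_A$ runs the backward process on its input $y$ and deletes or adds the exceptions. For adding, it takes its new random voters from the pool. It stays within budget $r$, and it succeeds exactly when $z\notin W$.

Algorithm $\Install_A$ runs the forward process and gives up if there are $r$ exceptions. Otherwise it tries to turn its input into $z$.
\begin{itemize}
\item For deleting, $x$ begins with the $n+k$ given voters, and $z$ consists of the shared ballots. If at most $n+k$ ballots of $x$ were read, then $z$ is obtained by at most $k+r$ deletions.
\item For adding, $x$ begins with the $n-k$ registered voters and continues with pool voters. The draws from $q_u$ also use pool voters, as explained in Lemma~\ref{lem:implement}. Here $z$ consists of all ballots read from $x$ and the $y$-only ballots. If at least $n-k$ ballots of $x$ were read, then $z$ is obtained by at most $k+r$ additions.
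\end{itemize}

The next lemma is the heart of the argument. It says that when $\Install_A$ has to give up, $\Unseat_A$ almost always succeeds.

\begin{lemma}\label{lem:exceptions}
Let $F$ be the event that there are $r$ exceptions and $z\in W$. Then
\[
\Pr[F]\le\sqrt{(1+\delta)^{-r}\,\omega/a}.
\]
\end{lemma}

\begin{proofs}
The \emph{record} of a run lists the ballots of $y$ and the exceptions in order of appearance, with the exceptions flagged. (For deleting, the flagged entries are themselves ballots of $y$.) Let $P$ be the law of the record. We define a second law $Q$ on records, one entry at a time, and attach a factor $f$ to each entry. After the $r$th exception, or if $g(u)=0$, the law $Q$ completes $y$ with unflagged random voters, and $f=1$. Before that we proceed as follows.

\smallskip
\noindent\emph{Deleting.} Put $s=\lambda\sum_v\mu(v)(1-\phi(v))$. The next entry has these probabilities and factors:
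\[
\begin{array}{l|c|c|c|c}
 & P & Q & f & P/Q\\ \hline
\text{unflagged }v & q(v)\phi(v) & \mu(v)/(1+s) & (1+s)\phi(v) & R(v)f\\
\text{flagged }v & q(v)(1-\phi(v)) & \lambda\mu(v)(1-\phi(v))/(1+s) & 1+s & R(v)f/\lambda
\end{array}
\]
Whenever $\phi(v)<1$ we have $q(v)\phi(v)=\lambda\mu(v)$. So the conditional expectation of $f$ under $P$ is
\[
(1+s)\Bigl(1-\sum_vq(v)\phi(v)(1-\phi(v))\Bigr)=(1+s)(1-s)\le1 .
\]

\noindent\emph{Adding.} Put $s=\lambda\sum_v\mu(v)(1-\psi(v))=\sum_v(\lambda\mu(v)-q(v))_+$. Now the table is:
\[
\begin{array}{l|c|c|c|c}
 & P & Q & f & P/Q\\ \hline
\text{unflagged }v & q(v)/(1+s) & \mu(v)\psi(v) & 1/((1+s)\psi(v)) & R(v)f\\
\text{flagged }v & \lambda\mu(v)(1-\psi(v))/(1+s) & \mu(v)(1-\psi(v)) & 1/(1+s) & \lambda f
\end{array}
\]
If $q(v)>0$, then $q(v)/\psi(v)=\max\{q(v),\lambda\mu(v)\}$. These maxima sum to at most $1+s$. So the conditional expectation of $f$ under $P$ is at most $(1+2s)/(1+s)^2\le1$.

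\smallskip
In both cases, let $B$ be the product of the factors. Then $\E_PB\le1$. The ratios $R$ along $y$ multiply to $1/a$. Each exception contributes to $P/Q$ a further factor $1/(1+\delta)$ for deleting, and $1-\delta\le1/(1+\delta)$ for adding. So every record $\xi\in F$ with $P(\xi)>0$ satisfies
\[
P(\xi)\le(1+\delta)^{-r}B(\xi)Q(\xi)/a .
\]

Next we bound $Q(F)$. For deleting, we can generate $Q$ by taking the unflagged ballots, in order, from one sequence of random voters drawn in advance. On $F$, the list $z$ consists of the first $n-r$ of them, so $Q(F)\le w_{n-r}$. For adding, we can take all the ballots from such a sequence. On $F$, the list $z$ consists of the first $n+r$ of them, so $Q(F)\le w_{n+r}$. In either case $Q(F)\le\omega$.

By the Cauchy--Schwarz inequality, summing over $\xi\in F$ with $P(\xi)>0$,
\[
P(F)^2\le\Bigl(\sum_\xi P(\xi)B(\xi)\Bigr)\Bigl(\sum_\xi\frac{P(\xi)}{B(\xi)}\Bigr)\le(1+\delta)^{-r}\,\omega/a .
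\]
\end{proofs}

\begin{lemma}\label{lem:sum}
The success probability of $\Install_A$ on a random input, plus that of $\Unseat_A$ on $V_n$ conditioned on $A$, is at least
\[
1-\sqrt{(1+\delta)^{-r}\,\omega/a}-20/k .
\]
\end{lemma}

\begin{proofs}
Let $S$, $X$, and $Y$ count the shared, $x$-only, and $y$-only ballots. Put
\[
Z=(S+X)-\lambda(S+Y).
\]
By~(\ref{eq:rates}), a round increases $S+X$ by one with probability $\lambda/(1+\lambda)$, and increases $S+Y$ by one with probability $1/(1+\lambda)$. So $Z$ is a martingale with bounded increments, and the expected number of rounds is at most $(1+\lambda)n$. At the stopping time, therefore,
\[
\E Z=0\qquad\text{and}\qquad \E Z^2=\delta^2\,\E S+\E X+\lambda^2\,\E Y .
\]
The first identity gives $|\E X-\lambda\E Y|=\delta\,\E S\le k/2$. For deleting, $Y\le r\le k$, so $\E X\le2k$ and $\lambda^2\E Y\le9k/4$. For adding, $X\le k$, so $\lambda^2\E Y\le3k/2$. Also $\delta^2\E S\le k/4$. Hence $\E Z^2\le5k$, and $\Pr[|Z|>k/2]\le20/k$.

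Suppose that $F$ does not occur and $|Z|\le k/2$. If $z\notin W$, the run is a success for $\Unseat_A$. If $z\in W$, there are fewer than $r$ exceptions, so $S+Y=n$. The number $S+X$ of ballots read from $x$ is then within $k/2$ of $\lambda n$. It is at most $n+k$ for deleting and at least $n-k$ for adding, so the run is a success for $\Install_A$. Now apply Lemma~\ref{lem:exceptions}.
\end{proofs}

\subsubsection{Implementation and Amplification}

\begin{lemma}\label{lem:implement}
Let $a_0,\eta\in(0,1)$. Given a membership oracle for $A$, the algorithms $\Install_A$ and $\Unseat_A$ have implementations that always halt in time polynomial in $n$, $1/a_0$, and $1/\eta$, and that use $O(n/(a_0\eta))$ pool voters. If $a\ge a_0$, each loses at most $\eta$ in success probability.
\end{lemma}

\begin{proofs}
To draw from $q_u$, take a new random voter $v$, complete $uv$ at random, and repeat until the result lies in $A$. For adding, $v$ is taken from the pool and the completion from the sampler. The output has exactly the law $q_u$, and the expected number of trials is $1/g(u)$. The expected number of draws made at any one prefix, once it is reached, is at most one. By~(\ref{eq:prefix}), the expected total number of trials is at most $n/a$. The expected number of rounds is at most $5n/2$.

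Put $\gamma=a_0\eta/6$. Summing~(\ref{eq:prefix}) over the minimal prefixes with $g(u)<\gamma$ shows that such a prefix is reached with probability at most $\gamma/a$. So if $a\ge a_0$, then except with probability $\eta/2$ the exact process uses at most $15n/\eta$ rounds and at most $6n/(a_0\eta)$ trials, and has $g(u)\ge\gamma$ throughout. The implementation gives up if it exceeds either count. This also bounds its use of the pool.

In each round, estimate $g(u)$ and $g(uv)$ by random completions. If $g(u)\ge\gamma$, estimates with additive error $\tau\le\gamma/2$ determine $R_u(v)$ to within $4\tau/\gamma^2$. Since $\lambda\ge1/2$, both $\phi$ and $\psi$ are $2$-Lipschitz functions of $R$. Take $\tau=\gamma^2\eta^2/(480n)$, so that the errors in the coin probabilities total at most $\eta/4$. By Hoeffding's inequality, polynomially many samples make all the estimates this accurate except with probability $\eta/4$. The implementation can thus be coupled to agree with the exact process except with probability $\eta$.
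\end{proofs}

\begin{proofs}[Proof of Theorem~\ref{thm:alg} and of part 1 of Theorem~\ref{thm:add}]
Use the implementations with $a_0=\eps\omega/2$ and $\eta=\eps/16$. Each run checks its action with the oracle for $W$. Let $I(A)$ and $U(A)$ be the success probabilities of $\Install_A$ and $\Unseat_A$, on inputs distributed as in Lemma~\ref{lem:sum}. If $kr\ge Kn$, then $k\ge K$ and $(1+\delta)^{-r}\le2^{-K/2}$. So for $K$ large enough in terms of $\eps$,
\begin{equation}\label{eq:sum}
I(A)+U(A)\ge1-\eps/4\qquad\text{for all $A\subseteq W\cap\Omega^n$ with $\mu(A)\ge a_0$.}
\end{equation}

We apply this repeatedly to the victories that $\Unseat$ has so far failed to undo. Choose a constant $J$ with $(1-\eps/4)^J\le\eps/4$. Let $\rho=(\rho_0,\dots,\rho_{J-1})$ have independent entries, each containing all the randomness for one run of $\Unseat_A$: its coins, its sampled ballots, and its pool voters. Define
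\[
A_0=W\cap\Omega^n,\qquad
A_{j+1}=\{y\in A_j:\ \Unseat_{A_j}\text{ fails on $y$ with randomness }\rho_j\}.
\]
Given $\rho$, a membership test for $A_{j+1}$ takes polynomially many tests for $A_j$. Since $J$ is constant, all these sets are decidable in polynomial time.

Algorithm \Unseat\ draws $\rho$ and runs these $J$ stages on its input. For adding, it uses disjoint parts of the real pool in $\rho$. On an input in $W$, it fails exactly when the input lies in $A_J$.

Algorithm \Install\ draws $J$ independent copies of $\rho$, using only the sampler. For each copy and each $j<J$, it runs $\Install_{A_j}$ on its input, with fresh coins and a fresh part of the pool. Both algorithms use $O(n/\omega)$ pool voters, with a constant depending only on $\eps$, and we enlarge $K$ to cover this constant.

Call $\rho$ \emph{good} if $I(A_j)\ge1-\eps/2$ for some $j<J$. There are two cases.

\begin{description}
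\item[Case 1:] $\Pr[\rho\text{ is good}]\ge\eps/4$. Then one of the $J$ copies is good except with probability $\eps/4$. The copies are independent of the input. So \Install\ fails with probability at most $\eps/4+\eps/2$, and (C) holds.

\item[Case 2:] $\Pr[\rho\text{ is good}]<\eps/4$. Let $M_j=\mu(A_j)$ if every $i<j$ has $\mu(A_i)\ge a_0$ and $I(A_i)<1-\eps/2$, and let $M_j=0$ otherwise. If $A_j$ also meets these two conditions, then $U(A_j)\ge\eps/4$ by~(\ref{eq:sum}). Averaging over $\rho_j$ gives $\E M_{j+1}\le(1-\eps/4)\E M_j$. As $M_0\le\omega$, we get $\E M_J\le\eps\omega/4$. For every $\rho$, either $\rho$ is good, or $\mu(A_J)<a_0$, or $\mu(A_J)=M_J$. Hence
\[
\E\,\mu(A_J)\le\eps\omega/4+\eps\omega/2+\eps\omega/4=\eps\omega,
\]
and (D) holds.
\end{description}
This covers both deleting and adding.
\end{proofs}

\subsection{Proving Sharpness}

Consider $t$-approval under impartial culture, with $m$ and $t$ depending on $n$. Put
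\[
\theta=t/m,\qquad \sigma^2=n\theta(1-\theta),\qquad \Delta=\sigma\sqrt{2\ln m}.
\]
``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

\begin{lemma}\label{lem:approval}
Suppose that $m\to\infty$ and $\sigma^2/\ln m\to\infty$.
\begin{enumerate}
\item If $r=O(\sigma^2/\Delta)$ is a nonnegative integer, then with probability at least $\exp(-r\Delta/\sigma^2)-o(1)$, some candidate leads all others in $V_n$ by more than $r$ points.
\item Fix $b,\gamma>0$ with $b^2+\gamma<1$. Let the pool consist of $N\ge0$ random voters, and suppose that $\theta(1-\theta)m^\gamma/\ln(n+N)\to\infty$. Then with high probability, $p$ is $(b\Delta/\theta)$-blocked in $V_n$ for deleting and $(b\Delta/(1-\theta))$-blocked in $V_n$ for adding.
\end{enumerate}
\end{lemma}

\begin{proofs}
The hypotheses give $\sigma\to\infty$, $\sigma=o(\Delta)$, and $\Delta=o(\sigma^2)$. Each score is binomial with parameters $n$ and $\theta$. Let $\pi$ be its probability function. For $0\le c\le\sigma^2$ and integers $s\ge0$ with $s+1\le n\theta+c$,
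\begin{equation}\label{eq:ratio}
\frac{\pi(s+1)}{\pi(s)}=\frac{(n-s)\theta}{(s+1)(1-\theta)}
\ge\frac{1-c/(n(1-\theta))}{1+c/(n\theta)}\ge1-\frac{c}{\sigma^2}.
\end{equation}
A voter who approves $p$ approves $t-1$ random rivals, and any other voter approves $t$ random rivals. So, conditioned on $p$ having score $s$, the vector of the rivals' scores is stochastically decreasing in $s$.

\smallskip
\noindent\emph{Part 1.} Let $G_s(j)$ be the probability that no rival scores more than $j$, given that $p$ scores $s$. This is nondecreasing in $s$. The probability we want is
\[
m\sum_s\pi(s+r+1)\,G_{s+r+1}(s)\ \ge\ m\sum_s\pi(s+r+1)\,G_s(s).
\]
On the other hand, $m\sum_s\pi(s)G_s(s)$ is the expected number of winners, which is at least $1$. Fix $\eta>0$. By Bernstein's inequality, the terms with $s>n\theta+(1+\eta)\Delta$ contribute $o(1)$ to that last sum. For the other terms, $r+1=o(\Delta)$ and~(\ref{eq:ratio}) give
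\[
\pi(s+r+1)\ge\pi(s)\bigl(1-(1+2\eta)\Delta/\sigma^2\bigr)^{r+1}.
\]
So the probability is at least $\exp(-(1+2\eta)r\Delta/\sigma^2)-o(1)$. Since $\eta$ is arbitrary, part 1 follows.

\smallskip
\noindent\emph{Part 2.} Choose $b'>b$ with $b'^2+\gamma<1$, and put $s^*=\lceil n\theta+b'\Delta\rceil$. Let $L$ be the set of candidates with score at least $s^*$, and $L'$ the set with score at least $s^*-1$. Let $H=\E|L|$.

A score lies within $2\sigma$ of $n\theta$ with probability at least $3/4$. For $s$ in that range and $j=\lceil b'\Delta+2\sigma\rceil+1$, we have $s+j\ge s^*$. By~(\ref{eq:ratio}),
\[
\frac{\pi(s+j)}{\pi(s)}\ge\prod_{i=1}^{j}\Bigl(1-\frac{2\sigma+i}{\sigma^2}\Bigr)=m^{-b'^2+o(1)} .
\]
Hence $H\ge m^\gamma$ for large $n$. Also by~(\ref{eq:ratio}), $\pi(s^*-1+i)\ge(1-o(1))\pi(s^*-1)$ for every fixed $i\ge1$, so $\E|L'|=(1+o(1))H$. By the stochastic monotonicity above, the events that two different candidates reach a given score are nonpositively correlated. So $|L|$ and $|L'|$ have variance at most their means. By Chebyshev's inequality, with high probability both are $(1+o(1))H$, and $p$ has score $n\theta+o(\Delta)$.

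Fix $\eta\in(0,1)$ with $(1+3\eta)b<b'$. For a voter $i$ of $V_n$, let $L_i$ be the set of candidates who get at least $s^*-1$ points from the other voters. Then $L\subseteq L_i\subseteq L'$, and $L_i$ is independent of the ballot of $i$. Given $L_i$ with $|L_i|\le(1+\eta)H$, the number of its members that $i$ approves is hypergeometric with mean at most $(1+\eta)\theta H$. The Chernoff bounds for the binomial distribution also hold for the hypergeometric one~\cite{Hoe}. So this number exceeds $(1+2\eta)\theta H$ with probability $\exp(-\Omega(\eta^2\theta H))=o(1/n)$. Thus, with high probability, every voter of $V_n$ approves at most $(1+3\eta)\theta|L|$ members of $L$. Pool voters are independent of $L$. By the same bound, with high probability each of them fails to approve at most $(1+3\eta)(1-\theta)|L|$ members of $L$.

Consider the average score in $L$ minus the score of $p$. It starts at $(b'-o(1))\Delta$ or more. A deletion lowers it by at most $(1+3\eta)\theta$, and an addition lowers it by at most $(1+3\eta)(1-\theta)$. Within either stated budget it falls by at most $(1+3\eta)b\Delta$. It therefore stays positive, and some member of $L$ remains ahead of $p$.
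\end{proofs}

\begin{proofs}[Proof of Theorem~\ref{thm:sharp} and of part 2 of Theorem~\ref{thm:add}]
Put $b=1/(1+\eta/4)$, $\gamma=(1-b^2)/2$, and $d=\lceil2/\gamma\rceil$. Let $\kappa=(1+\eta/2)k$ and $t=\lceil2mn\ln m/\kappa^2\rceil$. Then $\theta=(2+o(1))n\ln m/\kappa^2$, so $\theta\to0$, and $\theta\ge1/n$ for large $n$. It follows that
\[
\frac{\sigma^2}{\ln m}=(2+o(1))\frac{n^2}{\kappa^2}\to\infty,\qquad
\frac{\Delta}{\theta}=(1+o(1))\kappa,\qquad
\frac{\Delta}{\sigma^2}=(1+o(1))\frac{\kappa}{n}.
\]
Since $m^\gamma\ge n^2$, the hypotheses of Lemma~\ref{lem:approval} hold for every pool of polynomial size.

A lead of more than $r$ points survives $r$ deletions or $r$ additions. So part 1 of the lemma gives the claimed bound on $\alpha$. Now apply part 2 with $n+k$ voters, which changes $\Delta$ by a factor of $1+o(1)$. We have $r=O(n/k)=o(k)$, and $b\kappa/k$ is a constant greater than $1$. Hence $b\Delta/\theta\ge k+r$ for large $n$, and $\beta=1-o(1)$.

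For adding voters, use $m-t$ in place of $t$, and $n-k$ in place of $n+k$. The change of $t$ leaves $\sigma$ and $\Delta$ as they are and exchanges $\theta$ with $1-\theta$, so the same calculation applies.
\end{proofs}

\section{Conclusions}

Hemaspaandra, Hemaspaandra, and Rothe found that choosing among three voting systems means choosing which kinds of control to guard against. For voter deletion with independent, identically distributed ballots, we have shown that such a choice is unavoidable for every system. In the neutral setting, withstanding about $k$ constructive deletions and $r\le k$ destructive ones requires $kr=O(n)$, even against polynomial-time chairs. The same limit holds for adding voters from a large enough random pool. With enough candidates, $t$-approval attains the limit for $\sqrt{n\log n}\ll k\ll n$, and $t$ decides how the protection is divided between the two goals.

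Several questions remain. We have not determined the best constant when $k$ is of order $\sqrt{n\log m}$. There $\theta$ is a constant, and the bounds of Lemma~\ref{lem:approval} give a product of about $(1-\theta)n$ against our limit of $n$. The degree of the running time in Theorem~\ref{thm:alg} depends on $\eps$, and it would be good to remove this dependence. Finally, our results do not address control of the candidate set or control by partition, and we do not know whether similar trade-offs hold there.

\end{document}
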